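\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{One Coded Gradient per Device Attains the Optimal Error Exponent in Distributed Learning under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast data redundancy can reduce the error of distributed learning under Byzantine attacks when each device uploads one coded gradient per iteration. Suppose that a fraction $\alpha<1/2$ of $N$ devices is Byzantine and that each data subset is stored on $d$ devices. With fixed linear encoding, as in coded robust aggregation, the squared error is at least of order $\alpha/d$. We propose random syndrome coding, a linear code whose coefficients are redrawn in every iteration, and prove that its squared error is $(2\alpha)^{d-o(d)}$ for $d=o(N)$. The code uses one round, no secret and no gradient computation at the server. The adversary may choose the devices to corrupt after seeing both the data and the coefficients. The exponent is optimal even among methods with unlimited communication. Coding over short blocks of coordinates brings the error within a factor $O(d)$ of that limit for $d=O(\sqrt N)$, and a polynomial-time decoder attains $(4\alpha(1-\alpha))^{d-o(d)}$ for every $\alpha<1/2$. For smooth non-convex losses with bounded mean-square heterogeneity, training reaches these errors at the $O(1/T)$ rate of attack-free gradient descent. The construction uses $\binom Nd$ data subsets. We also show that nearly linearly many subsets suffice when $N$ and the model dimension are large.
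\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed learning (DL), a server spreads a large training set over many devices. In every iteration it broadcasts the model, collects one vector from each device, and combines these vectors into an estimate of the global gradient. Faulty or compromised devices, called Byzantine, may return anything. Two families of methods protect the training against them.

The first family replaces averaging by a robust aggregation rule, such as Krum \cite{krum}, the median or the trimmed mean \cite{yin}. These rules are limited by the heterogeneity of the data. Let a fraction $\alpha$ of the devices be Byzantine, and let the local gradients have variance $\beta^2$. Without redundancy, no method can guarantee a squared gradient norm below order $\alpha\beta^2$ \cite{bucketing,nnm}.

The second family stores each data subset on $d$ of the $N$ devices. Exact recovery from $s=\alpha N$ Byzantine devices takes $d=2s+1$ \cite{draco}, or $d=s+1$ if the server interacts with the devices and computes some gradients itself \cite{hofmeister,wullner}. Smaller $d$ allows approximate recovery. DETOX \cite{detox} votes within random groups, and relies on the Byzantine set being independent of the grouping. Aspis \cite{aspis} assigns a task to every set of $d$ devices and limits the corrupted fraction of tasks to order $(2\alpha)^d$, but each device uploads all its gradients separately. Li, Xiao and Skoglund \cite{cra} keep the upload at one vector. Their method, CRA-DL, applies a robust rule to coded gradients formed over a pair-wise balanced allocation \cite{sgc}. They prove convergence at rate $O(1/\sqrt T)$ to an error of order $\beta^2(1-d/N)$, for randomly placed Byzantine devices and under a condition on the rule. A later method \cite{lad} redraws the tasks in every iteration. It stores the whole dataset on every device, and its error bound decays polynomially in $d$.

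The same gap appears for stragglers, where gradient coding originated \cite{tandon}. Against a random fraction $p$ of stragglers, the error can be $p^{d-o(d)}$ \cite{charles,glasgow}. Against adversarial stragglers, expander codes give order $p/d$, and a lower bound of this order is known for $N$ data subsets \cite{raviv}. Constructions and lower bounds for shorter messages are given in \cite{munim}.

Thus, in these works, an exponential benefit from redundancy needs either faults that are independent of the code or a much longer upload. This leaves open the question raised by \cite{cra}: how much robustness can redundancy buy with one coded gradient per device? We show that it buys essentially as much as with unlimited communication. Our method, DL with random syndrome coding (RSC-DL), keeps the allocation fixed and redraws only the coding coefficients. With these coefficients, the honest messages satisfy a system of random parity checks up to a residual that is exponentially small in $d$. The server then treats the Byzantine messages as errors in a code over the reals. The contributions are the following.
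\begin{enumerate}
\item We construct a one-round linear gradient code with squared error $(2\alpha)^{d-o(d)}$, for every $\alpha<1/2$ and in every dimension (Theorem~\ref{thm:main}). The adversary sees the gradients and the code before choosing its devices. A block version is within a factor $O(d)$ of the optimum, and another is decodable in polynomial time with error $(4\alpha(1-\alpha))^{d-o(d)}$.
\item We prove that RSC-DL reaches the corresponding solution error at rate $O(1/T)$ (Theorem~\ref{thm:conv}). No algorithm has a better error exponent, and every fixed linear code has error $\Omega(\alpha/d)$ (Theorem~\ref{thm:lower}).
\item The optimal exponent is proved for datasets with at least $\binom Nd$ samples. When $N$ and the dimension are large compared with the inverse error, we show that a simpler code needs only nearly linearly many (Theorem~\ref{thm:sketch}).
\end{enumerate}

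Our approach relates to earlier ideas as follows.
\begin{enumerate}
\item CRA-DL uses redundancy to bring the honest messages close to each other. We use it to bring them close to a codeword. Pair-wise balance becomes the case $q=2$ of a $q$-wise balance condition, and $q$ is the exponent in our bound.
\item The residual of our code is a degenerate U-statistic built from products of centered random matrices. Products of this kind appear in higher-order influence functions \cite{robins}, in the estimators of Kong and Valiant \cite{kong}, and in the randomized Kaczmarz method \cite{kaczmarz}. The new step is to let the holders of a data subset realize such a product, without communicating, through their coding coefficients.
\item The convex decoder follows real-valued error correction \cite{candes}, block-sparse recovery \cite{stojnic} and the square-root lasso \cite{belloni}. Coding across coordinates was used in \cite{ye}. The lower bounds use the standard indistinguishability argument \cite{gupta,bucketing}, and extend counts made in \cite{aspis,raviv} to arbitrary allocations. We include them to show that the construction is optimal.
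\end{enumerate}

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} contains the upper and lower bounds. Section~\ref{sec:subsets} studies the number of subsets, and Section~\ref{sec:concl} concludes. The two lemmas are proved in the appendices.

\section{Problem Model}
\label{sec:model}
A server and $N\ge3$ devices minimize
\begin{equation}
F(\bx)=\frac1M\sum_{k=1}^M f_k(\bx),\qquad \bx\in\R^D,
\end{equation}
where $f_k$ is the differentiable loss on the $k$-th data subset. A subset may be a single sample. Subset $k$ is stored on a set $\cN_k\subseteq[N]$ of $d_k$ devices. The allocation is fixed before training, and the losses may depend on it arbitrarily. If every device holds $r$ subsets, the average replication is $d=Nr/M$. The server learns about the losses only through the devices.

In iteration $t$, the server broadcasts $\bx^t$ and a fresh random seed. Each honest device returns a message computed from the seed and from its gradients $\bg_k=\nabla f_k(\bx^t)$. The adversary knows the losses, the history and the current seed, and has unlimited computing power. It then selects at most $s=\alpha N$ devices, where $s$ is an integer with $1\le s<N/2$, and replaces their messages. It cannot predict future seeds. This model includes fixed Byzantine identities as well as the random identities of \cite{cra}.

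\begin{definition}[Error coefficient]
\label{def:error}
A scheme with output $\hat\bg$ has error coefficient $\varepsilon$ if, for all $\bg_1,\dots,\bg_M\in\R^D$,
\begin{equation}
\label{eq:error}
\Ex\Big[\sup_{\text{attacks}}\|\hat\bg-\bar\bg\|^2\Big]\le\varepsilon\sigma^2,
\qquad \bar\bg=\frac1M\sum_k\bg_k,\quad \sigma^2=\frac1M\sum_k\|\bg_k\|^2 .
\end{equation}
The expectation is over the seed.
\end{definition}

The supremum is inside the expectation, so only the gradients are fixed before the seed. This is automatic in training, because $\bx^t$ is determined before the seed of iteration $t$ is drawn.

Our benchmark is the probability that $d$ given devices all lie in a random set of $2s$ devices,
\begin{equation}
\varphi_d=\binom{2s}{d}\Big/\binom Nd=\prod_{j=1}^d\frac{2s-j+1}{N-j+1}.
\end{equation}
For $d\le s$ we have $(2\alpha)^de^{-d^2/s}\le\varphi_d\le(2\alpha)^d$. Theorem~\ref{thm:lower} shows that every scheme has $\varepsilon\ge\varphi_d$. The aim is to approach this value with one vector per device. In asymptotic statements, $\alpha$ is fixed, and $o(d)$ refers to $d\to\infty$ with $d/N\to0$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\op}$ is the operator norm.

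\section{The Proposed Method: RSC-DL}
\label{sec:method}
The method has three integer parameters: an order $q$ with $1\le q\le\min_kd_k$, a block length $\ell\ge1$, and a number of checks $m\ge2$. Put $n=m\ell$.

The code is defined for every allocation, and its quality depends on how evenly the allocation covers sets of $q$ devices. For $A\subseteq[N]$ with $|A|\le q$, let
\begin{equation}
\label{eq:balance}
p_{k,A}=\frac{\mathbf 1\{A\subseteq\cN_k\}}{M\binom{d_k}{|A|}},
\qquad
\Lambda_q=\binom Nq\max_{|A|=q}\sum_{k=1}^Mp_{k,A}.
\end{equation}
For each size of $A$, the numbers $p_{k,A}$ sum to one over $(k,A)$. Hence $\Lambda_q\ge1$, with equality under perfect $q$-wise balance. The pair-wise balanced allocation of \cite{cra} has $\Lambda_2\le d^2/(d_{\min}(d_{\min}-1))$, where $d_{\min}=\min_kd_k$. Our main choice is the \emph{complete allocation}, which assigns the subsets in turn to the $\binom Nd$ sets of $d$ devices. If $M\ge\binom Nd$, it has $\Lambda_d\le2$, and each device holds at most $2dM/N$ subsets. Both factors of two disappear if $\binom Nd$ divides $M$.

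The seed is a matrix $H=[H_1,\dots,H_N]$ with blocks $H_i\in\R^{n\times\ell}$. Under the \emph{Gaussian law}, its entries are independent and normal with mean zero and variance $1/\ell$, so that $\Ex H_iH_i^\top=I_n$. The server draws $H$ from this law conditioned on an event $\cG$ of probability at least $1/2$, which is given in Lemma~\ref{lem:stable}.

Let $E\in\R^{n\times\ell}$ consist of the first $\ell$ columns of $I_n$. For $i\in[N]$ and nonempty $A\subseteq[N]$, define
\begin{equation}
\label{eq:R}
X_i=I_n-H_iH_i^\top,\qquad R_\emptyset=E,\qquad
R_A=\frac1{|A|}\sum_{i\in A}X_iR_{A\setminus\{i\}}.
\end{equation}
Thus $R_A=S_AE$, where $S_A$ is the product of the matrices $X_i$, $i\in A$, averaged over all orders of multiplication.

Each gradient $\bg_k$ is padded with fewer than $\ell$ zeros and arranged as a matrix $G_k$ with $\ell$ rows. Let $\bar G$ be the average of these matrices. An honest device $i$ transmits
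\begin{equation}
\label{eq:encode}
Y_i=\sum_{k:\,i\in\cN_k}B_{ik}G_k,
\qquad
B_{ik}=\frac1M\sum_{j=1}^q\frac{1}{j\binom{d_k}{j}}
\sum_{\substack{A\subseteq\cN_k\setminus\{i\}\\|A|=j-1}}H_i^\top R_A\in\R^{\ell\times\ell}.
\end{equation}
The message has $\ell\lceil D/\ell\rceil$ entries. The coefficients do not depend on the data, and \eqref{eq:R} yields those of subset $k$ in $O(2^{d_k}d_km\ell^3)$ operations. For $\ell=1$ they are scalars, and $Y_i$ is simply the gradient of the reweighted local loss $\sum_kB_{ik}f_k$.

The server receives $Y_i+\Delta_i$ from device $i$, where at most $s$ of the $\Delta_i$ are nonzero. It forms the syndrome
\begin{equation}
\label{eq:syndrome}
U=\sum_{i=1}^NH_i(Y_i+\Delta_i),
\end{equation}
and computes $\hat G$ with one of two decoders:
\begin{align}
\text{search:}\quad&\min_{\hat G,\hat\Delta}\ \Big\|U-E\hat G-\sum_iH_i\hat\Delta_i\Big\|
\quad\text{with at most $s$ nonzero }\hat\Delta_i,\label{eq:search}\\
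\text{convex:}\quad&\min_{\hat G,\hat\Delta}\ \Big\|U-E\hat G-\sum_iH_i\hat\Delta_i\Big\|+(1-2\alpha)\sum_i\|\hat\Delta_i\|.\label{eq:convex}
\end{align}
The search decoder solves $\binom Ns$ least-squares problems. The convex decoder is a second-order cone program, which can be solved to any prescribed accuracy in polynomial time. Neither needs a bound on the gradients. The server rearranges $\hat G$ into $\hat\bg\in\R^D$, dropping the padding, and takes a gradient step. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{RSC-DL}\label{alg}
\KwIn{Allocation $\{\cN_k\}$, parameters $q,\ell,m$, learning rate $\gamma$, initial model $\bx^0$.}
\For{$t=0$ \KwTo $T-1$}{
The server draws a fresh $H$ and broadcasts $(\bx^t,H)$\;
Each honest device $i$ sends \eqref{eq:encode}, computed from the gradients $\nabla f_k(\bx^t)$\;
The server forms \eqref{eq:syndrome} and obtains $\hat\bg^t$ from \eqref{eq:search} or \eqref{eq:convex}\;
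$\bx^{t+1}=\bx^t-\gamma\hat\bg^t$\;
}
\end{algorithm}

The idea behind \eqref{eq:encode} is as follows. We would like the honest syndrome to equal $E\bar G$, because slightly more than $2s$ checks would then suffice to correct $s$ errors. For this, the holders of each subset would have to express $E$ through their few blocks $H_i$, which is impossible. Instead, one holder contributes the unbiased estimate $H_iH_i^\top E$ of $E$, the next contributes an unbiased estimate of what remains, and so on. For a single subset, each step multiplies the squared residual by about $m$. However, the residuals of different sets of devices are uncorrelated, and each step multiplies the number of terms being averaged by about $N$. The net factor per step is $m/N\approx2\alpha$. The total residual does not depend on the attack, so it only has to be bounded once.

\section{Performance Analysis}
\label{sec:analysis}
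The results on training use three assumptions. The results on a single round use none.

\begin{assumption}\label{as:smooth}
For all $\bx,\by$, we have $F(\by)\le F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2$.
\end{assumption}
\begin{assumption}\label{as:het}
For all $\bx$, we have $\frac1M\sum_k\|\nabla f_k(\bx)-\nabla F(\bx)\|^2\le\beta^2$.
\end{assumption}
\begin{assumption}\label{as:bounded}
$F^*=\inf_{\bx}F(\bx)$ is finite.
\end{assumption}

Assumption~\ref{as:het} is the mean-square condition of \cite{bucketing,nnm,lad}. It is implied by the bound on each subset assumed in \cite{cra}. The analysis rests on two lemmas, one for the encoder and one for the decoders.

\begin{lemma}[Residual of the code]
\label{lem:residual}
Let $W_A=\sum_kp_{k,A}G_k$. For every $H$,
\begin{equation}
\label{eq:identity}
\sum_{i=1}^NH_iY_i=E\bar G-Z,\qquad Z=\sum_{|A|=q}R_AW_A .
\end{equation}
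Under the Gaussian law,
\begin{equation}
\label{eq:rho}
\Ex\|Z\|^2\le\rho\,\sigma^2,\qquad
\rho=\Lambda_q\prod_{j=1}^q\frac{m+2j/\ell}{N-j+1}.
\end{equation}
If moreover $m+3q\le N$, then $\sum_i\Ex\|Y_i\|^2\le q\Lambda_q\sigma^2/N$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:residual}.
\end{proof}

We call $H$ \emph{$\kappa$-stable} for a decoder if the following holds for all $G$, all $Z$ and all $\Delta$ with at most $s$ nonzero blocks. On input $U=EG-Z+\sum_iH_i\Delta_i$, every minimizer satisfies $\|\hat G-G\|^2\le\kappa\|Z\|^2$. Put $\theta=2\sqrt{\alpha(1-\alpha)}<1$.

\begin{lemma}[Stability of the decoders]
\label{lem:stable}
In each case below, $H$ is $\kappa$-stable on an event $\cG$ that has probability at least $1/2$ under the Gaussian law.
\begin{enumerate}
\item Search decoder, $\ell=1$, and $m=2s+b$ with $b\ge1$. Here $\kappa=4e(m/b)4^{N/b}$.
\item Search decoder, and $m=2s+b$ with $b\ge16$ and $b\ell\ge32N$. Here $\kappa=36m/b$.
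\item Convex decoder, $\ell=\lceil9/\eta^2\rceil$ and $m=\lceil(\theta+2\eta)^2N\rceil+2$ with $0<\eta\le1$. Here $\kappa=81/\eta^2$ and $\Pr(\cG)\ge1-3e^{-N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:stable}.
\end{proof}

Combining the lemmas gives the main result.

\begin{theorem}[Error of random syndrome coding]
\label{thm:main}
For every allocation, and in each case of Lemma~\ref{lem:stable}, the code has error coefficient $2\kappa\rho$. In particular, let $1\le d\le s$ and $M\ge\binom Nd$, and use the complete allocation with $q=d$. For suitable $m$, the following bounds hold in every dimension $D$.
\begin{enumerate}
\item With scalar coefficients ($\ell=1$) and the search decoder,
\begin{equation}
\label{eq:scalar}
\varepsilon\le90\exp\Big(\frac{3\sqrt d}{\alpha}+\frac{3d^2}{s}\Big)\varphi_d=(2\alpha)^{d-o(d)}.
\end{equation}
\item With $\ell=\lceil32d/\alpha\rceil$ and the search decoder,
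\begin{equation}
\label{eq:block}
\varepsilon\le1200\,d\exp\Big(\frac{19d^2}{s}\Big)\varphi_d .
\end{equation}
\item With $0<\eta\le1$, $\ell=\lceil9/\eta^2\rceil$ and the convex decoder,
\begin{equation}
\label{eq:efficient}
\varepsilon\le\frac{324}{\eta^2}\left(\frac{(\theta+2\eta)^2N+4d}{N-d}\right)^{d}.
\end{equation}
For $\eta=d^{-1/2}$, this bound is $(4\alpha(1-\alpha))^{d-o(d)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:identity}, the syndrome is $U=E\bar G-Z+\sum_iH_i\Delta_i$, and $Z$ does not depend on the attack. On $\cG$, stability gives $\sup_{\text{attacks}}\|\hat\bg-\bar\bg\|^2\le\kappa\|Z\|^2$. Moreover,
\[
\Ex\big[\|Z\|^2\,\big|\,\cG\big]\le\Ex\|Z\|^2/\Pr(\cG)\le2\rho\sigma^2 .
\]
This proves the first claim.

For the complete allocation, $\Lambda_d\le2$. If $m=2s+b$ and $d\le s$, then
\begin{equation}
\label{eq:ratio}
\frac{\rho}{\varphi_d}\le2\prod_{j=1}^d\frac{2s+b+2j}{2s-j+1}
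\le2\Big(1+\frac{b+3d}{s}\Big)^d\le2\exp\Big(\frac{db+3d^2}{s}\Big).
\end{equation}

For part 1), take $b=\lceil N/\sqrt d\rceil\le2N/\sqrt d$. Then $m/b\le2\sqrt d$, so $\kappa\le8e\sqrt d\,4^{\sqrt d}$. Also $db/s\le2\sqrt d/\alpha$. Since $\sqrt d\,4^{\sqrt d}\le e^{2\sqrt d}\le e^{\sqrt d/\alpha}$ and $32e<90$, the bound \eqref{eq:scalar} follows from \eqref{eq:ratio}.

For part 2), take $b=\lceil s/d\rceil+15$. Then $b\ge16$ and $b\ell\ge32N$. We have $m/b\le3d$, so $\kappa\le108d$. Also $db/s\le1+16d/s$. Since $432e<1200$, the bound \eqref{eq:block} follows from \eqref{eq:ratio}.

For part 3), each numerator in \eqref{eq:rho} is at most $(\theta+2\eta)^2N+3+2d/9\le(\theta+2\eta)^2N+4d$. Each denominator is at least $N-d$, and $2\kappa\Lambda_d\le324/\eta^2$.
\end{proof}

\begin{remark}[Drawing and sending the seed]
For the search decoder, $\cG$ can be tested by inspecting $\binom N{2s}$ submatrices, and rejection sampling takes at most two draws on average. For the convex decoder, the server may skip the test. This changes the law of a run of $T$ iterations by at most $3Te^{-N}$ in total variation. The seed has $Nm\ell^2$ entries, whatever the value of $D$.
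\end{remark}

\begin{remark}[Precision]
The code does not pack several numbers into one real number. When $m+3q\le N$, Lemma~\ref{lem:residual} shows that an honest message has root-mean-square norm $O(\sqrt{q\Lambda_q}\,\sigma/N)$, compared with at most $\sigma/N$ for an uncoded partial sum. Rounding errors $\Xi_i$ in the honest messages change $Z$ by $\sum_iH_i\Xi_i$, and Lemma~\ref{lem:stable} holds for every $Z$.
\end{remark}

\begin{remark}[Adversarial stragglers]
Suppose that $u$ further devices send nothing, where $2s+u<N$. The search decoder can leave their $\hat\Delta_i$ unconstrained. The true and the decoded errors then differ on at most $2s+u$ devices. The proofs of parts 1) and 2) use only this number, so they apply with $2s+u$ in place of $2s$. With no Byzantine devices and $u=pN$, the error coefficient is $p^{d-o(d)}$. Hence, in the sense of Definition~\ref{def:error}, stragglers chosen after seeing the code allow the same exponent as the random stragglers of \cite{charles,glasgow}.
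\end{remark}

\begin{theorem}[Convergence of RSC-DL]
\label{thm:conv}
Let Assumptions~\ref{as:smooth}--\ref{as:bounded} hold, and let the code have error coefficient $\varepsilon<1$. With $\gamma=1/L$ and under every attack,
\begin{equation}
\label{eq:conv}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\bx^t)\|^2\le\frac{2L(F(\bx^0)-F^*)}{(1-\varepsilon)T}+\frac{\varepsilon\beta^2}{1-\varepsilon}.
\end{equation}
If also $\|\nabla F(\bx)\|^2\ge2\mu(F(\bx)-F^*)$ for all $\bx$, where $0<\mu\le L$, then
\begin{equation}
\label{eq:pl}
\Ex F(\bx^T)-F^*\le\Big(1-\frac{(1-\varepsilon)\mu}{L}\Big)^T(F(\bx^0)-F^*)+\frac{\varepsilon\beta^2}{2\mu(1-\varepsilon)}.
\end{equation}
\end{theorem}
\begin{proof}
Assumption~\ref{as:smooth} gives
\[
F(\bx^{t+1})\le F(\bx^t)-\frac1{2L}\|\nabla F(\bx^t)\|^2+\frac1{2L}\|\hat\bg^t-\nabla F(\bx^t)\|^2 .
\]
Condition on the history $\mathcal F^t$ before the seed of iteration $t$ is drawn. The gradients are then fixed, and $\sigma^2\le\beta^2+\|\nabla F(\bx^t)\|^2$ by Assumption~\ref{as:het}. Therefore \eqref{eq:error} yields
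\[
\Ex[F(\bx^{t+1})\mid\mathcal F^t]\le F(\bx^t)-\frac{1-\varepsilon}{2L}\|\nabla F(\bx^t)\|^2+\frac{\varepsilon\beta^2}{2L}.
\]
Taking expectations and summing over $t$ proves \eqref{eq:conv}. Inserting the lower bound on $\|\nabla F\|^2$ and solving the recursion proves \eqref{eq:pl}.
\end{proof}

The next theorem shows that the exponent cannot be improved, and that linear codes cannot reach it without redrawing their coefficients.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix an integer $1\le d\le2s$ and an allocation of any number of subsets. Define $\varepsilon_0$ in one of two settings.
\begin{enumerate}
\item The average replication is at most $d$. The encoders, the message lengths and the number of rounds are unrestricted. Here $\varepsilon_0=\varphi_d$.
\item All $d_k$ are at most $d$. Each device always sends the same linear function of its gradients, with at most $cD$ entries. Here $\varepsilon_0=h/(cN+h)$, where $h=\lfloor2s/d\rfloor$.
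\end{enumerate}
In either setting, every scheme has error coefficient at least $\varepsilon_0$. Moreover, for every training algorithm there are losses satisfying Assumptions~\ref{as:smooth}--\ref{as:bounded}, and an attack with a fixed Byzantine set, for which the output $\hat\bx$ has $\Ex\|\nabla F(\hat\bx)\|^2\ge\varepsilon_0\beta^2$.
\end{theorem}
\begin{proof}
We first find a set $\cT$ of $2s$ devices and a nonzero $\bv=(\bv_1,\dots,\bv_M)$, with mean $\bar\bv$, such that
\begin{equation}
\label{eq:hidden}
\|\bar\bv\|^2\ge\frac{\varepsilon_0}{M}\sum_k\|\bv_k\|^2,
\end{equation}
and such that adding a multiple of $\bv$ to the gradients changes no message from outside $\cT$.

In setting 1), a uniformly random $\cT$ contains $\cN_k$ with probability $\binom{N-d_k}{N-2s}/\binom N{2s}$. This is a convex and nonincreasing sequence in $d_k$. By Jensen's inequality, some $\cT$ contains $\cN_k$ for a fraction at least $\varphi_d$ of the indices $k$. Let $\bv_k$ be a fixed unit vector for those indices, and zero for the others. Then \eqref{eq:hidden} holds.

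In setting 2), let $\mathcal V\subseteq\R^M\otimes\R^D$ be spanned by the rows of all encoding maps and by the vectors $\mathbf 1\otimes\mathbf u$, $\mathbf u\in\R^D$. Its dimension is at most $(cN+1)D$. Let $P$ be the orthogonal projection onto $\mathcal V$. Choose $k_1,\dots,k_h\in[M]$ and a coordinate vector $\mathbf u\in\R^D$ independently and uniformly, and put $\mathbf z=\sum_j\mathbf e_{k_j}\otimes\mathbf u$. Since $P$ fixes $\mathbf 1\otimes\mathbf u$,
\[
\Ex\|P\mathbf z\|^2=\frac{h\operatorname{tr}P}{MD}+\frac{h(h-1)}M\le\frac{h(cN+h)}M .
\]
Fix an outcome that meets this bound, and set $\bv=P\mathbf z$. The vectors $\bv$ and $\mathbf z$ have the same messages and the same mean $h\mathbf u/M$, so \eqref{eq:hidden} holds. The messages vanish outside $\bigcup_j\cN_{k_j}$. This union has at most $2s$ elements, and we extend it to $\cT$.

Now split $\cT$ into halves $\cT_+$ and $\cT_-$. If the gradients are $\bv$, let $\cT_-$ be Byzantine and behave as it would on $-\bv$. If they are $-\bv$, let $\cT_+$ be Byzantine and behave as it would on $\bv$. The server's view has the same law in both cases. The two targets are $\pm\bar\bv$, so one of the two mean squared errors is at least $\|\bar\bv\|^2$. This proves the first claim.

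For training, scale $\bv$ so that $\frac1M\sum_k\|\bv_k\|^2=\beta^2$, and take $f_k^\pm(\bx)=\frac L2\|\bx\|^2\pm\langle\bv_k,\bx\rangle$. Both instances satisfy the assumptions. The same attack makes them indistinguishable throughout training. Finally,
\[
\tfrac12\|\nabla F^+(\hat\bx)\|^2+\tfrac12\|\nabla F^-(\hat\bx)\|^2=L^2\|\hat\bx\|^2+\|\bar\bv\|^2\ge\varepsilon_0\beta^2 .\qedhere
\]
\end{proof}

\begin{table}[t]
\centering
\caption{Solution error divided by $\beta^2$, for fixed $\alpha<1/2$, $d\to\infty$, $d=o(N)$ and $M\ge\binom Nd$}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Upload per device & Solution error\\
\midrule
Any fixed linear code, including CRA-DL & one vector & at least $(1-o(1))\,2\alpha/d$\\
RSC-DL, convex decoder & one padded vector & at most $(4\alpha(1-\alpha))^{d-o(d)}$\\
RSC-DL, search decoder & one vector & at most $(2\alpha)^{d-o(d)}$\\
Any method & unlimited & at least $(2\alpha)^{d+o(d)}$\\
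\bottomrule
\end{tabular}
\end{table}

\begin{remark}[How much redundancy is needed]
Table~\ref{tab} collects the bounds for the attack model of Section~\ref{sec:model}. Let $\zeta\to0$ with $\log(1/\zeta)=o(N)$, and let the dataset be large enough. To reach solution error $\zeta\beta^2$, replication
\[
d=(1+o(1))\frac{\log(1/\zeta)}{\log(1/(2\alpha))}
\]
is necessary with unlimited communication and sufficient with one vector per device. A fixed linear code with the same upload needs $d=\Omega(\min\{\alpha/\zeta,s\})$, whatever aggregation rule is used. For $d=O(\sqrt N)$, the bound \eqref{eq:block} says more. Since $\varphi_{d+j}\le(2\alpha)^j\varphi_d$, only $O(\log d)$ extra copies are needed to match any method with replication $d$.
\end{remark}

\begin{remark}[A bound on each subset]
Under the stronger assumption $\max_k\|\nabla f_k-\nabla F\|\le\beta$ of \cite{cra}, the upper bounds are unchanged. Taking $\|\bv_k\|\in\{0,\beta\}$ in setting 1) of the last proof gives the lower bound $\varphi_d^2\beta^2$. In that smaller class, our results determine the exponent only up to a factor of two.
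\end{remark}

\section{The Number of Data Subsets}
\label{sec:subsets}
The main cost of Theorem~\ref{thm:main} is the condition $M\ge\binom Nd$. It does not change the number of times each sample is processed, but the dataset must be that large. For a smaller dataset, the bound $2\kappa\rho$ still applies with a lower order $q$.

Some growth of $M$ is unavoidable. If all $d_k\le d$, the holders of any $h=\lfloor2s/d\rfloor$ subsets fit in a set of $2s$ devices. The proof of Theorem~\ref{thm:lower} then gives $\varepsilon\ge\min\{1,h/M\}$. Hence error $O(\varphi_d)$ needs $M=\Omega(N/(d\varphi_d))$ as $d$ grows.

When $N$ and $D$ are large, a simpler code nearly meets this requirement. It combines Gaussian sketches with the comparison of devices used in \cite{aspis} and the norm filter of \cite{gupta}. Its error contains a term $d/N$ that grows with the redundancy and a term that depends on the dimension. Theorem~\ref{thm:main} has neither.

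\begin{theorem}[Few subsets in high dimension]
\label{thm:sketch}
Let $1\le d\le s$, $M\ge3N\max\{1/\varphi_d,\ln(2N)\}$ and $D\ge2dM/N$. There are an allocation with replication $d$ and a one-round random linear code, with messages of at most $D$ entries and a polynomial-time decoder, such that
\[
\varepsilon\le400\Big(\varphi_d+\frac dN+\frac{dM}{ND}\Big).
\]
\end{theorem}
\begin{proof}
Put $r=\lfloor2dM/N\rfloor$ and $K=\min\{M,\lfloor2\varphi_dM\rfloor\}$. We want an allocation in which each device holds at most $r$ subsets, and each set of $2s$ devices contains at most $K$ of the sets $\cN_k$. Choose the $\cN_k$ independently and uniformly among sets of size $d$. By the Chernoff bound, the requirements fail with probability at most
\[
Ne^{-dM/(3N)}+2^{N-1}e^{-\varphi_dM/3}\le\tfrac12+\tfrac12(2/e)^N<1 .
\]
Fix an allocation that meets them.

Let $D_0=\lfloor D/r\rfloor\ge1$, so that $D+1\le2rD_0$. The seed consists of independent matrices $\Pi_k\in\R^{D_0\times D}$, whose entries are independent and normal with mean zero and variance $1/D_0$. Each device sends $\by_k=\Pi_k\bg_k$ for each of its subsets.

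The server joins two devices if they disagree on a common subset, and discards the endpoints of a maximal matching. It takes $\hat\by_k$ to be the common report of the remaining holders of $k$, or zero if there are none. It then sets the $K$ longest vectors $\hat\by_k$ to zero, calls the result $\tilde\by$, and outputs $\hat\bg=\frac1M\sum_k\Pi_k^\top\tilde\by_k$.

Each matched pair contains a Byzantine device. Thus at most $2s$ devices are Byzantine or discarded, and $\hat\by_k$ is wrong for at most $K$ indices. Consequently $\tilde\by-\by$ is supported on a set $\mathcal K$ of at most $2K$ indices, namely the wrong and the removed ones. The wrong vectors that survive are no more numerous than the correct vectors that were removed, and none is longer than any of those. Hence $\|\tilde\by_{\mathcal K}\|\le\|\by\|$ and $\|\tilde\by-\by\|\le2\|\by\|$.

Write $\Pi_{\mathcal K}$ for the stacked matrices $\Pi_k$, $k\in\mathcal K$. By fact (F2) of Appendix~\ref{app:stable} and a union bound, with probability at least $1-(2/e)^M\ge1/2$, all sets with $|\mathcal K|\le2K$ satisfy
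\[
\|\Pi_{\mathcal K}\|_{\op}^2\le\frac{(\sqrt{2KD_0}+\sqrt D+\sqrt{2M})^2}{D_0}\le6\Big(K+r+\frac{2Mr}D\Big).
\]
The server draws the seed conditioned on this event. Under every attack we then have
\[
\|\hat\bg-\bar\bg\|^2\le2\Big\|\frac1M\sum_k(\Pi_k^\top\Pi_k-I)\bg_k\Big\|^2+\frac{48}{M^2}\Big(K+r+\frac{2Mr}D\Big)\|\by\|^2 .
\]
Without conditioning, the first squared norm has mean $(D+1)\sigma^2/(D_0M)\le2r\sigma^2/M$, and $\Ex\|\by\|^2=M\sigma^2$. Conditioning at most doubles these means. Therefore $\varepsilon\le96K/M+104r/M+192r/D$, which implies the claim.
\end{proof}

\begin{remark}
If $N\ge d/\varphi_d$ and $D$ is large enough, Theorem~\ref{thm:sketch} gives $\varepsilon=O(\varphi_d)$. If $N<d/\varphi_d$, then $\binom Nd\le(e/\varphi_d)^d$, and Theorem~\ref{thm:main} applies with that many subsets. Since $\varphi_d\ge\alpha^d$ for $d\le s$, the optimal exponent is attained in high dimension with $2^{O(d^2)}N\log N$ subsets.
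\end{remark}

\section{Conclusions}
\label{sec:concl}
With coefficients that are redrawn in every iteration, one coded gradient per device gives the same error exponent under Byzantine attacks as unlimited communication. This holds against an adversary that sees the coefficients, and training keeps the rate of gradient descent. The redundancy needed for a given solution error is therefore logarithmic in the inverse error, whereas for fixed linear codes it is at least linear.

These are results on fundamental limits. The constants are large, and we report no experiments. Three questions remain open. The first is whether $2^{O(d)}\operatorname{poly}(N)$ subsets suffice in every dimension. The second is whether a polynomial-time decoder can reach the base $2\alpha$ outside the regime of Theorem~\ref{thm:sketch}. The third is the exact exponent when the heterogeneity of each subset is bounded.

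\appendices
\section{Proof of Lemma~\ref{lem:residual}}
\label{app:residual}
\emph{The identity.} Fix $k$, and let $\bar R_{k,j}$ be the average of $R_A$ over the $j$-element subsets $A$ of $\cN_k$. There are $j\binom{d_k}j=(d_k-j+1)\binom{d_k}{j-1}$ pairs $(i,A)$ with $i\in\cN_k$, $A\subseteq\cN_k\setminus\{i\}$ and $|A|=j-1$. Summing over these pairs, \eqref{eq:R} gives
\[
\bar R_{k,j}=\frac1{j\binom{d_k}j}\sum_{(i,A)}X_iR_A
=\bar R_{k,j-1}-\frac1{j\binom{d_k}j}\sum_{(i,A)}H_iH_i^\top R_A .
\]
Adding these equations for $j=1,\dots,q$ yields $\sum_{i\in\cN_k}H_iB_{ik}=(E-\bar R_{k,q})/M$. Multiplying by $G_k$ and summing over $k$ proves \eqref{eq:identity}.

\emph{Orthogonality.} Under the Gaussian law, the $X_i$ are independent and have mean zero. Their entries satisfy
\begin{equation}
\label{eq:cov}
\Ex\big[(X_i)_{ab}(X_i)_{a'b'}\big]=\frac1\ell\big(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}\big).
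\end{equation}
If $A\ne A'$, some $i$ lies in exactly one of the two sets. Then $S_A^\top S_{A'}$ is linear in $X_i$, so its mean is zero. The joint law of the $X_i$ is invariant under a common orthogonal conjugation. Hence $\Ex S_A^\top S_A=\omega_{|A|}I_n$ for some numbers $\omega_j$, with $\omega_0=1$. It follows that
\begin{equation}
\label{eq:orth}
\Ex R_A^\top R_{A'}=\mathbf 1\{A=A'\}\,\omega_{|A|}I_\ell .
\end{equation}

\emph{The size of $\omega_j$.} We claim that
\begin{equation}
\label{eq:omega}
\omega_j\le\frac1{j!}\prod_{l=1}^j\Big(m+\frac{2l}\ell\Big).
\end{equation}
Let $j\ge1$. By exchangeability,
\[
n\,j!\,\omega_j=\sum_{\pi}\Ex\big\langle X_1\cdots X_j,\ X_{\pi(1)}\cdots X_{\pi(j)}\big\rangle
=\sum_\pi\sum_{a,b}\Ex\prod_{l=1}^j(X_l)_{a_{l-1}a_l}(X_{\pi(l)})_{b_{l-1}b_l}.
\]
Here $\pi$ ranges over the permutations of $[j]$, and $a,b\in[n]^{\{0,\dots,j\}}$ satisfy $a_0=b_0$ and $a_j=b_j$. Each $X_l$ occurs twice. By \eqref{eq:cov}, the right-hand side equals $\ell^{-j}\sum_{\pi,o}C(\pi,o)$, where $o\in\{+,-\}^j$ and $C(\pi,o)$ counts the pairs $(a,b)$ such that, for every $l$,
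\[
(b_{l-1},b_l)=\begin{cases}(a_{\pi(l)-1},a_{\pi(l)}),&o_l=+,\\(a_{\pi(l)},a_{\pi(l)-1}),&o_l=-.\end{cases}
\]

To count these pairs, take $2j+2$ points: a start, an end, and a left and a right point for each factor $l\in[j]$. The pair $(\pi,o)$ describes a walk from the start to the end. The walk visits the factors in the order $\pi$, and crosses factor $\pi(l)$ from left to right if $o_l=+$ and from right to left otherwise. Its $j+1$ steps outside the factors form a perfect matching $\mathcal M_{\pi,o}$ of the points. Let $\mathcal M_0$ be the matching of the identity permutation with all signs positive.

A tuple $a$ is a labeling of the points by $[n]$ that is constant on the pairs of $\mathcal M_0$. It determines at most one admissible $b$, and this $b$ exists exactly when the labeling is also constant on the pairs of $\mathcal M_{\pi,o}$. Thus $C(\pi,o)=n^{\operatorname{comp}(\mathcal M_0\cup\mathcal M_{\pi,o})}$, where $\operatorname{comp}$ counts connected components.

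The walk can be read off its matching, so $(\pi,o)\mapsto\mathcal M_{\pi,o}$ is injective. This is the encoding of signed permutations used for breakpoint graphs \cite{grusea}. We may therefore bound the sum by one over all perfect matchings $\mathcal M$. By Wick's formula, for a standard Gaussian vector $\boldsymbol\xi\in\R^n$,
\[
\sum_{\pi,o}C(\pi,o)\le\sum_{\mathcal M}n^{\operatorname{comp}(\mathcal M_0\cup\mathcal M)}=\Ex\|\boldsymbol\xi\|^{2(j+1)}=n(n+2)\cdots(n+2j).
\]
Dividing by $n\,j!\,\ell^j$ and using $n=m\ell$ proves \eqref{eq:omega}.

\emph{The weights.} For $|A|=j\le q$, we have $p_{k,A}=\binom qj^{-1}\sum_{A'\supseteq A,\,|A'|=q}p_{k,A'}$. With \eqref{eq:balance}, this gives $\sum_kp_{k,A}\le\Lambda_q/\binom Nj$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:weights}
\sum_{|A|=j}\|W_A\|^2\le\sum_{|A|=j}\Big(\sum_kp_{k,A}\Big)\Big(\sum_kp_{k,A}\|G_k\|^2\Big)\le\frac{\Lambda_q\sigma^2}{\binom Nj}.
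\end{equation}
By \eqref{eq:orth}, $\Ex\|Z\|^2=\omega_q\sum_{|A|=q}\|W_A\|^2$. Substituting \eqref{eq:omega} and \eqref{eq:weights} proves \eqref{eq:rho}.

\emph{The messages.} We can rewrite \eqref{eq:encode} as
\[
Y_i=H_i^\top\sum_{j=1}^q\frac1j\sum_{A\not\ni i,\ |A|=j-1}R_AW_{A\cup\{i\}} .
\]
The sum is independent of $H_i$, and $\Ex H_iH_i^\top=I_n$. Hence \eqref{eq:orth}--\eqref{eq:weights} give
\[
\sum_i\Ex\|Y_i\|^2=\sum_{j=1}^q\frac{\omega_{j-1}}j\sum_{|A|=j}\|W_A\|^2
\le\frac{\Lambda_q\sigma^2}N\sum_{j=1}^q\prod_{l=1}^{j-1}\frac{m+2l/\ell}{N-l}.
\]
If $m+3q\le N$, each product is at most one. \hfill$\square$

\section{Proof of Lemma~\ref{lem:stable}}
\label{app:stable}
We use four known facts. Below, $\Gamma$ is an $n_1\times n_2$ matrix of independent standard normal entries, and $\tau>0$.
\begin{itemize}
\item[(F1)] Let $0<\lambda<1$ and $b<m$. The projection of a fixed unit vector onto a uniformly random $b$-dimensional subspace of $\R^m$ has squared length at most $\lambda b/m$ with probability at most $(e\lambda)^{b/2}$ \cite[Lemma 2.2]{dasgupta}.
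\item[(F2)] We have $\|\Gamma\|_{\op}\le\sqrt{n_1}+\sqrt{n_2}+\tau$, except with probability $e^{-\tau^2/2}$. If $n_1\ge n_2$, the least singular value satisfies $\sigma_{\min}(\Gamma)\ge\sqrt{n_1}-\sqrt{n_2}-\tau$, except with the same probability \cite[Theorem II.13]{davidson}.
\item[(F3)] Let $\psi$ be continuous on the unit sphere of $\R^{n_2}$, and let $\boldsymbol\xi\in\R^{n_1}$ and $\mathbf w\in\R^{n_2}$ be independent standard Gaussian vectors. Gordon's min-max inequality, in the form given in \cite{toh}, states that for every real $a$,
\[
\Pr\Big(\min_{\|\mathbf z\|=1}\big[\|\Gamma\mathbf z\|+\psi(\mathbf z)\big]<a\Big)
\le2\Pr\Big(\|\boldsymbol\xi\|+\min_{\|\mathbf z\|=1}\big[\mathbf w^\top\mathbf z+\psi(\mathbf z)\big]\le a\Big).
\]
\item[(F4)] A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It lies at least $\tau$ below its mean with probability at most $e^{-\tau^2/(2\lambda^2)}$ \cite{blm}.
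\end{itemize}

\emph{The search decoder.} For $|\cT|=2s$, let $P_\cT$ be the projection onto the orthogonal complement of the columns of $H_i$, $i\in\cT$. Put
\[
\delta=\min_{|\cT|=2s}\sigma_{\min}(P_\cT E).
\]
The true pair $(G,\Delta)$ has residual $\|Z\|$ in \eqref{eq:search}, so the residual of a minimizer is no larger. Therefore
\[
\Big\|E(\hat G-G)+\sum_iH_i(\hat\Delta_i-\Delta_i)\Big\|\le2\|Z\|.
\]
The sum is supported on some set $\cT$ of size $2s$. Applying $P_\cT$ gives $\delta\|\hat G-G\|\le2\|Z\|$. Thus $H$ is $(4/\delta^2)$-stable. It remains to bound $\delta$. For each $\cT$, the range of $P_\cT$ is a uniformly random subspace of dimension $b\ell$. There are $\binom N{2s}\le2^{N-1}$ sets $\cT$.

In case 1), apply (F1) with $\lambda=e^{-1}4^{-N/b}$. Each $\cT$ fails with probability at most $2^{-N}$. Hence the event $\cG=\{\delta^2\ge\lambda b/m\}$ has probability at least $1/2$, and it gives the stated $\kappa$.

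In case 2), let $\Gamma$ have size $m\ell\times\ell$, and let $\Gamma_1$ be its first $b\ell$ rows. By rotation invariance, $\sigma_{\min}(P_\cT E)$ has the law of $\sigma_{\min}(\Gamma_1(\Gamma^\top\Gamma)^{-1/2})$, which is at least $\sigma_{\min}(\Gamma_1)/\|\Gamma\|_{\op}$. Apply (F2) with $\tau=\sqrt{2N}$. Both $\tau$ and $\sqrt\ell$ are at most $\sqrt{b\ell}/4$. Thus, except with probability $2e^{-N}$,
\[
\sigma_{\min}(\Gamma_1)\ge\tfrac12\sqrt{b\ell},\qquad\|\Gamma\|_{\op}\le\tfrac32\sqrt{m\ell}.
\]
The event $\cG=\{\delta^2\ge b/(9m)\}$ therefore has probability at least $1-(2/e)^N\ge1/2$, and it gives $\kappa=36m/b$.

\emph{The convex decoder.} A prime denotes deletion of the first $\ell$ rows. Then $\sqrt\ell H'$ is a standard Gaussian matrix with $n_1=(m-1)\ell$ rows and $N\ell$ columns. Split $\mathbf z,\mathbf w\in\R^{N\ell}$ into $N$ blocks of length $\ell$, and apply (F3) with $\psi(\mathbf z)=\sqrt\ell\sum_i\|\mathbf z_i\|$. By the Cauchy--Schwarz inequality, the random variable on the right of (F3) is at least
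\[
Q=\|\boldsymbol\xi\|-\Big(\sum_i\big(\|\mathbf w_i\|-\sqrt\ell\big)_+^2\Big)^{1/2}.
\]
The variance bound in (F4) gives $\Ex\|\boldsymbol\xi\|\ge\sqrt{n_1-1}$. Since $\Ex\|\mathbf w_i\|\le\sqrt\ell$, it also gives $\Ex(\|\mathbf w_i\|-\sqrt\ell)_+^2\le1$. Thus $\Ex Q\ge\sqrt{n_1-1}-\sqrt N$. The function $Q$ is $\sqrt2$-Lipschitz, so $\Pr(Q\le\sqrt{n_1-1}-3\sqrt N)\le e^{-N}$. Our parameters satisfy
\[
\frac{\sqrt{n_1-1}-3\sqrt N}{\sqrt\ell}\ge\sqrt{m-2}-\eta\sqrt N\ge(\theta+\eta)\sqrt N .
\]
Hence, except with probability $2e^{-N}$,
\begin{equation}
\label{eq:gordon}
(\theta+\eta)\sqrt N\,\|V\|\le\|H'V\|+\sum_i\|V_i\|
\end{equation}
for all vectors $V\in\R^{N\ell}$. The same inequality then holds for matrices $V$ with $N\ell$ rows: apply it to each column, and use the triangle inequality for the Euclidean norm over the columns. By (F2), we also have
\begin{equation}
\label{eq:top}
\|E^\top H\|_{\op}\le\sqrt N+1+\sqrt{2N/\ell}\le4\sqrt N,
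\end{equation}
except with probability $e^{-N}$. Let $\cG$ be the event that \eqref{eq:gordon} and \eqref{eq:top} hold.

Since $\hat G$ is unconstrained in \eqref{eq:convex}, a minimizer has $\hat G=E^\top(U-H\hat\Delta)$, and $\hat\Delta$ minimizes $\|U'-H'\hat\Delta\|+(1-2\alpha)\sum_i\|\hat\Delta_i\|$. Here $U'=H'\Delta-Z'$. Put $V=\hat\Delta-\Delta$. Let $\mathcal B$ be a set of exactly $s$ devices that contains the support of $\Delta$, and write
\[
u_1=\sum_{i\in\mathcal B}\|V_i\|,\qquad u_2=\sum_{i\notin\mathcal B}\|V_i\| .
\]
We have $\sum_i\|\hat\Delta_i\|-\sum_i\|\Delta_i\|\ge u_2-u_1$ and $\|U'-H'\hat\Delta\|\ge\|H'V\|-\|Z\|$. Comparing the objective at $\hat\Delta$ and at $\Delta$ therefore gives
\begin{equation}
\label{eq:optimality}
\|H'V\|+(1-2\alpha)(u_2-u_1)\le2\|Z\| .
\end{equation}
Next, $u_1+u_2=(1-2\alpha)(u_2-u_1)+2(1-\alpha)u_1+2\alpha u_2$. By the Cauchy--Schwarz inequality,
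\[
2(1-\alpha)u_1+2\alpha u_2\le2\sqrt{(1-\alpha)^2s+\alpha^2(N-s)}\,\|V\|=\theta\sqrt N\,\|V\| .
\]
Substituting these two relations and \eqref{eq:optimality} into \eqref{eq:gordon} yields $\eta\sqrt N\|V\|\le2\|Z\|$. Finally, $\hat G-G=-E^\top Z-E^\top HV$, so \eqref{eq:top} gives
\[
\|\hat G-G\|\le\Big(1+\frac8\eta\Big)\|Z\|\le\frac9\eta\|Z\| .
\]
This proves case 3). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' in \emph{Proc. ICML}, 2018.
\bibitem{bucketing} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.
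\bibitem{nnm} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{draco} L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, ``DRACO: Byzantine-resilient distributed training via redundant gradients,'' in \emph{Proc. ICML}, 2018.
\bibitem{hofmeister} C. Hofmeister, L. Ma{\ss}ny, E. Yaakobi, and R. Bitar, ``Byzantine-resilient gradient coding through local gradient computations,'' arXiv:2401.02380.
\bibitem{wullner} A. W\"ullner, C. Hofmeister, and L. Ma{\ss}ny, ``A unifying perspective on Byzantine-resilient gradient coding,'' arXiv:2612.48108.
\bibitem{detox} S. Rajput, H. Wang, Z. Charles, and D. Papailiopoulos, ``DETOX: A redundancy-based framework for faster and more robust gradient aggregation,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{aspis} K. Konstantinidis and A. Ramamoorthy, ``Aspis: Robust detection for distributed learning,'' arXiv:2108.02416.
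\bibitem{cra} C. Li, M. Xiao, and M. Skoglund, ``Coded robust aggregation for distributed learning under Byzantine attacks,'' arXiv:2506.01989.
\bibitem{sgc} R. Bitar, M. Wootters, and S. El Rouayheb, ``Stochastic gradient coding for straggler mitigation in distributed learning,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 1, 2020.
\bibitem{lad} C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, and M. Xiao, ``Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding,'' arXiv:2603.28780.
\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{charles} Z. Charles, D. Papailiopoulos, and J. Ellenberg, ``Approximate gradient coding via sparse random graphs,'' arXiv:1711.06771.
\bibitem{glasgow} M. Glasgow and M. Wootters, ``Approximate gradient coding with optimal decoding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, 2021.
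\bibitem{raviv} N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, ``Gradient coding from cyclic MDS codes and expander graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{munim} S. Munim and A. Ramamoorthy, ``Communication-efficient approximate gradient coding,'' arXiv:2603.22514.
\bibitem{robins} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, ``Higher order influence functions and minimax estimation of nonlinear functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 2008.
\bibitem{kong} W. Kong and G. Valiant, ``Estimating learnability in the sublinear data regime,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{kaczmarz} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, 2009.
\bibitem{candes} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
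\bibitem{stojnic} M. Stojnic, F. Parvaresh, and B. Hassibi, ``On the reconstruction of block-sparse signals with an optimal number of measurements,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{belloni} A. Belloni, V. Chernozhukov, and L. Wang, ``Square-root lasso: Pivotal recovery of sparse signals via conic programming,'' \emph{Biometrika}, vol. 98, 2011.
\bibitem{ye} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018.
\bibitem{gupta} N. Gupta and N. H. Vaidya, ``Fault-tolerance in distributed optimization: The case of redundancy,'' in \emph{Proc. PODC}, 2020.
\bibitem{grusea} S. Grusea and A. Labarre, ``The distribution of cycles in breakpoint graphs of signed permutations,'' \emph{Discrete Appl. Math.}, vol. 161, 2013.
\bibitem{dasgupta} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Struct. Algorithms}, vol. 22, 2003.
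\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. I, Elsevier, 2001.
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
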